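# A Short Proof of Asymptotic Normality for Two-Step Autoregressive Expected Shortfall Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Tan and He (2026) proved that a weighted two-step estimator of an autoregressive expected shortfall model is root-$T$ consistent and asymptotically normal, given a rate for the quantile estimator and a stochastic equicontinuity condition. We give a short proof that neither assumes nor verifies the latter condition. Freezing the exceedance indicator at the true quantile turns the score into a smooth martingale difference, and Markov's inequality controls the error. One argument covers the unweighted and weighted estimators under a fourth-moment condition.

## 1 Introduction

Expected shortfall (ES) is a standard measure of market risk. For a return $Y_t$, an information set $\mathcal H_t$ and a level $\tau\in(0,1)$, it is the tail mean
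$$
\mathrm{ES}_\tau(Y_t\mid\mathcal H_t)=\mathbb E\{Y_t\mid Y_t\le Q_\tau(Y_t\mid\mathcal H_t),\mathcal H_t\},
$$
where $Q_\tau(Y_t\mid\mathcal H_t)$ is the conditional quantile. The difficulty in its asymptotic theory is that an estimated quantile appears inside an indicator function.

Patton, Ziegel and Chen (2019) estimated dynamic quantile and ES models together by minimizing a nonsmooth loss of Fissler and Ziegel (2016). Barendse (2020) introduced a two-step method based on an orthogonal score, with a weighted version. He, Tan and Zhou (2023) developed finite-sample theory for the two-step method in linear models of growing dimension. The dependence between the fitted quantile and the response can also be weakened by design, through cross-fitting (Kallus and Oprescu, 2023) or out-of-sample evaluation (Du, Escanciano and Pei, 2026).

The closest work is Cai, Tan and He (2026), hereafter CTH, who treated autoregressive models with both steps fitted to the same sample. Their main result, Theorem 4, gives the rate and limiting distribution of the weighted estimator. Their Theorem 2 is the unweighted counterpart. They prove consistency for each estimator and use orthogonality to control the conditional mean of the score. They control the centered score through stochastic equicontinuity events, which are justified separately.

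This note reproves both theorems with three simplifications.

First, we do not center the nonsmooth score. We write it as a smooth martingale difference plus a remainder that vanishes unless $Y_t$ lies between the true and fitted quantiles. Near the true parameter, the remainder is dominated by a single variable with small expectation, so no nonsmooth empirical process arises. Second, one Taylor expansion removes the estimation error in both the quantile and the weights, and one argument serves both estimators. Third, the fitted weights are controlled by a union bound, so we assume integrability only of the true weights.

The ingredients are classical. The decomposition is Knight's (1998) identity applied to Barendse's score, and the bound on its remainder is familiar from median regression (Pollard, 1991). For the unconditional ES, a related remainder bound underlies Wei and Zitikis (2023). The last steps of our proof are the nonlinear least squares argument of Jennrich (1969). Our contribution is to show that these tools suffice with nonlinear dynamics, dependent data and estimated weights.

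Sections 2 and 3 recall the model and the estimators and give the decomposition. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 The Joint Autoregressive Quantile-ES Model

Let $\{\mathcal H_t\}$ be a filtration such that $Y_t$ is $\mathcal H_{t+1}$-measurable, and write $\mathbb E_t=\mathbb E(\cdot\mid\mathcal H_t)$. The model specifies $\mathcal H_t$-measurable functions $q_t(\beta)$ and $e_t(\theta)$ with
$$
Q_\tau(Y_t\mid\mathcal H_t)=q_t(\beta^*)=:q_t^*,\qquad \mathrm{ES}_\tau(Y_t\mid\mathcal H_t)=e_t(\theta^*)=:e_t^*, \tag{2.1}
$$
where $\beta^*\in\mathbb R^{d_q}$ and $\theta^*\in\Theta\subset\mathbb R^{d_e}$. Following Engle and Manganelli (2004), CTH generate these functions from covariates $X_t$ by
$$
\begin{aligned}
q_t(\beta)&=\beta_0+\sum_{i=1}^{l_1}\beta_i\,q_{t-i}(\beta)+\sum_{i=0}^{r_1}\beta_{l_1+1+i}\,g(X_{t-i}),\\
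e_t(\theta)&=\theta_0+\sum_{i=1}^{l_2}\theta_i\,e_{t-i}(\theta)+\sum_{i=0}^{r_2}\theta_{l_2+1+i}\,h(X_{t-i}).
\end{aligned} \tag{2.2}
$$
Our proof does not depend on this particular form.

Let $I_t=\mathbf 1\{Y_t\le q_t^*\}$. When $Y_t$ has a conditional density, (2.1) gives
$$
\mathbb E_tI_t=\tau,\qquad \mathbb E_t(I_tY_t)=\tau e_t^*,\qquad q_t^*>e_t^*. \tag{2.3}
$$

## 3 Methodology

### 3.1 Weighted Two-Step ES Regression

The estimators are built from the score
$$
S_t(\beta,\theta)=e_t(\theta)-q_t(\beta)+\tau^{-1}\mathbf 1\{Y_t\le q_t(\beta)\}\{q_t(\beta)-Y_t\}.
$$
Collect the nuisance parameters in $\gamma=(\beta,\vartheta)$, with true value $\gamma^*=(\beta^*,\theta^*)$, and set
$$
L_T(\gamma,\theta)=\frac1{2T}\sum_{t=1}^T w_t(\gamma)S_t^2(\beta,\theta).
$$
Let $\hat\beta_T$ be the first-step quantile regression estimator. The two ES estimators are measurable minimizers of $L_T(\hat\gamma,\cdot)$ over $\Theta$, with the following choices.

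- The **unweighted estimator** $\hat\theta_T$ uses $w_t\equiv1$. Since $\vartheta$ then plays no role, we may put $\hat\gamma=(\hat\beta_T,\theta^*)$.
- The **weighted estimator** $\hat\theta_T^W$ uses $w_t(\gamma)=\{q_t(\beta)-e_t(\vartheta)\}^{-2}$ and $\hat\gamma=(\hat\beta_T,\hat\theta_T)$.

### 3.2 Freezing the Exceedance Indicator

Write $S_t^*=S_t(\beta^*,\theta^*)$, $\psi_t=I_t/\tau-1$ and $\Delta_t(\beta)=q_t(\beta)-q_t^*$. Replacing the indicator in $S_t(\beta,\theta^*)$ by $I_t$ produces
$$
U_t(\beta)=S_t^*+\psi_t\Delta_t(\beta),
$$
which is as smooth as $q_t$. The next proposition bounds the cost of this replacement.

**Proposition 3.1.** *Under (2.3), $\mathbb E_tS_t^*=\mathbb E_t\psi_t=0$. For every $\beta$, the remainder $R_t(\beta)=S_t(\beta,\theta^*)-U_t(\beta)$ satisfies*
$$
0\le R_t(\beta)\le\tau^{-1}|\Delta_t(\beta)|\,\mathbf 1\{|Y_t-q_t^*|\le|\Delta_t(\beta)|\}. \tag{3.1}
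$$

Thus $U_t(\beta)$ has conditional mean zero at every $\beta$. The bound (3.1) increases with $|\Delta_t(\beta)|$, so it becomes uniform in $\beta$ as soon as $|\Delta_t(\beta)|$ is replaced by an upper bound.

## 4 Theoretical Results

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or array, and $D_t=\nabla e_t(\theta^*)$.

### 4.1 Regularity Conditions

**Assumption 1 (smoothness and envelope).** The set $\Theta$ is compact and $e_t$ is continuous on it. The functions $q_t$ and $e_t$ are twice continuously differentiable on fixed closed balls $N_q$ and $N_e\subset\Theta$, centered at $\beta^*$ and $\theta^*$. An $\mathcal H_t$-measurable variable $A_t\ge1$ bounds:

- $|q_t|$ on $N_q$ and $|e_t|$ on $\Theta$;
- the norms of their first two derivatives on $N_q$ and $N_e$;
- the conditional density of $Y_t$ given $\mathcal H_t$.

**Assumption 2 (moments).** We have $\sup_t\mathbb EK_t^4<\infty$, where
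$$
K_t=(A_t+|Y_t|)/\kappa_t,\qquad \kappa_t=\min(1,\,q_t^*-e_t^*).
$$

**Assumption 3 (stationarity).** The sequence $\{(Y_t,q_t^*,e_t(\cdot))\}$ is stationary and ergodic.

**Assumption 4 (identifiability).** For each $\theta\in\Theta\setminus\{\theta^*\}$, $\mathbb P\{e_t(\theta)\ne e_t^*\}>0$. The matrix $\mathbb E(D_tD_t^{\mathsf T})$ is positive definite.

Section A.4 relaxes Assumption 3 to cover recursions started at $t=1$.

**Remark 4.1.** CTH place their Assumptions S1–S3 and their proofs in a supplement that was not available to us, so our comparison rests on their main text. It lists smoothness, envelopes, stationarity and ergodicity, identifiability, a bounded conditional density and a positive definite covariance matrix. It asks for sixth moments of $Y_t$ and of envelope functions, and extends the conditions to the weights.

Assumptions 1–4 make this list explicit, with a weaker moment requirement. Indeed, Hölder's inequality gives
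$$
\mathbb EK_t^4\le\{\mathbb E(A_t+|Y_t|)^6\}^{2/3}\,\bigl[\mathbb E\max\{1,(q_t^*-e_t^*)^{-2}\}^6\bigr]^{1/3}.
$$
Hence bounded sixth moments of the response, the envelope and the true weight imply Assumption 2. If the true weight is bounded, fourth moments of $Y_t$ and $A_t$ suffice.

### 4.2 Unweighted and Weighted Expected Shortfall Estimators

We keep the hypothesis of CTH on the first step, which is that their event $\mathcal E_{1T}$ has probability tending to one:
$$
\mathbb P(\|\hat\beta_T-\beta^*\|\le r_T)\to1\quad\text{for some deterministic } r_T=o(T^{-1/4}). \tag{4.1}
$$
With $w_t^*=w_t(\gamma^*)$, define
$$
\Sigma=\mathbb E(w_t^*D_tD_t^{\mathsf T}),\qquad \Omega=\mathbb E\{(w_t^*S_t^*)^2D_tD_t^{\mathsf T}\}.
$$
These are the population sandwich matrices, which CTH denote by $\Sigma_T,\Omega_T$ in the unweighted case and $\Sigma_T^W,\Omega_T^W$ in the weighted case. Under Assumption 3 they do not depend on $T$.

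**Theorem 1.** *Suppose that Assumptions 1–4 and (4.1) hold. Let $\tilde\theta_T$ be either $\hat\theta_T$ or $\hat\theta_T^W$, with the corresponding weights. Then $\Sigma$ and $\Omega$ are positive definite, and*
$$
\sqrt T\,\Sigma(\tilde\theta_T-\theta^*)=-\frac1{\sqrt T}\sum_{t=1}^Tw_t^*S_t^*D_t+o_p(1). \tag{4.2}
$$
*In particular,*

*(i) $\|\tilde\theta_T-\theta^*\|=O_p(T^{-1/2})$;*

*(ii) $\sqrt T\,\Omega^{-1/2}\Sigma(\tilde\theta_T-\theta^*)\xrightarrow{d}\mathcal N(0,\mathbf I_{d_e})$.*

Part (i) gives the bound $O_p\{(1+s_T)/\sqrt T+r_T^2\}$ in Theorems 2 and 4 of CTH, where $s_T\to0$ is their equicontinuity rate. Part (ii) is their limit law. Their equicontinuity events $\mathcal E_{2T}$ and $\mathcal E_{4T}$ are not needed, and their consistency event $\mathcal E_{3T}$ follows from (4.1) and (i).

The same estimates justify their confidence intervals. Let $\hat\Sigma_T$ and $\hat\Omega_T$ be the sample analogues of $\Sigma$ and $\Omega$, evaluated at $(\hat\gamma,\tilde\theta_T)$.

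**Corollary 4.1.** *Under the conditions of Theorem 1, $\hat\Sigma_T\xrightarrow{p}\Sigma$ and $\hat\Omega_T\xrightarrow{p}\Omega$.*

## 5 Discussion

In quantile regression, the mean of Knight's remainder supplies the curvature of the objective, so it must be separated from the fluctuations around it. In the second step of ES regression, that mean is a bias of order $r_T^2$ and is discarded. The remainder is nonnegative and has an envelope whose mean is of the same order, so it can be discarded whole. This is why no equicontinuity argument is needed.

The proof uses $\hat\beta_T$ only through (4.1), so it applies to any first-step estimator with that rate. It is a fixed-dimension argument and does not recover the finite-sample bounds of He, Tan and Zhou (2023). We have not revisited the Portmanteau test of CTH.

## Appendix: Proofs

We write $a\lesssim b$ if $a\le Cb$ for a constant depending only on $\tau$ and the dimensions. Sums and maxima run over $1\le t\le T$. We use three classical results.

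**(F1) Uniform ergodic theorem** (Ranga Rao, 1962). Let $\{f_t\}$ be a stationary ergodic sequence of continuous random functions on a compact subset of a Euclidean space, with $\mathbb E\sup\|f_1\|<\infty$. Then $T^{-1}\sum f_t$ converges uniformly, almost surely, to the continuous function $\mathbb Ef_1$.

**(F2) Martingale central limit theorem** (Billingsley, 1961). If $\{\xi_t\}$ are stationary, ergodic, square-integrable martingale differences, then $T^{-1/2}\sum\xi_t\xrightarrow{d}\mathcal N(0,\mathbb E\xi_1\xi_1^{\mathsf T})$.

**(F3) Moment inequality** (von Bahr and Esseen, 1965). For real martingale differences and $1\le p\le2$, $\mathbb E|\sum\xi_t|^p\le2\sum\mathbb E|\xi_t|^p$.

### A.1 Proof of Proposition 3.1

Since $S_t^*=e_t^*+\psi_tq_t^*-I_tY_t/\tau$, both conditional means vanish by (2.3). Next,
$$
\tau R_t(\beta)=\bigl[\mathbf 1\{Y_t\le q_t(\beta)\}-I_t\bigr]\{q_t(\beta)-Y_t\}.
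$$
This is zero if the two indicators agree. Otherwise it equals $|q_t(\beta)-Y_t|$, and $Y_t$ lies between $q_t^*$ and $q_t(\beta)$, hence within $|\Delta_t(\beta)|$ of both. ∎

### A.2 Proof of Theorem 1

Put $\delta=r_T+T^{-1/3}=o(T^{-1/4})$. We prove the theorem for either choice of weights under the condition
$$
\mathbb P(\|\hat\gamma-\gamma^*\|\le\delta)\to1. \tag{A.1}
$$
This suffices. In the unweighted case, (A.1) follows from (4.1). Conclusion (i) for $\hat\theta_T$, together with (4.1), then gives (A.1) in the weighted case.

**Step 1: bounds.** For each $\varepsilon>0$, the union bound and Markov's inequality give
$$
\mathbb P(\delta\max K_t>\varepsilon)\le T\delta^4\varepsilon^{-4}\sup_t\mathbb EK_t^4\to0. \tag{A.2}
$$
So the event $\mathcal G=\{\|\hat\gamma-\gamma^*\|\le\delta,\ \delta\max K_t\le1/4\}$ has probability tending to one. Take $T$ large enough that the ball $\|\gamma-\gamma^*\|\le\delta$ lies in $N_q\times N_e$. On $\mathcal G$, every $\gamma$ in this ball satisfies
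$$
q_t(\beta)-e_t(\vartheta)\ge\kappa_t-2\delta A_t\ge\kappa_t/2,
$$
because $A_t\le\kappa_tK_t$. The weights are therefore well defined there. Differentiating them and using $K_t\ge1$ gives
$$
\|\nabla^jw_t(\gamma)\|\lesssim\kappa_t^{-2}K_t^j,\qquad j=0,1,2. \tag{A.3}
$$
At $\gamma^*$, (A.3) also holds outside $\mathcal G$.

Every other factor below is $\lesssim A_t+|Y_t|=\kappa_tK_t$. This applies to $S_t$, to $U_t$, and to the first two derivatives of $U_t$ and $e_t$. It also applies to the Lipschitz constant of $S_t$ in $\beta$, since $x\mapsto\max(x,0)$ is 1-Lipschitz. Consequently, *the product of $\nabla^jw_t$ with two such factors is $\lesssim K_t^{2+j}$.*

**Step 2: the gradient.** Let $m_t(\gamma)=w_t(\gamma)U_t(\beta)D_t$. Then
$$
\nabla_\theta L_T(\hat\gamma,\theta^*)=\frac1T\sum m_t(\hat\gamma)+\frac1T\sum w_t(\hat\gamma)R_t(\hat\beta_T)D_t.
$$

Consider the second average. On $\mathcal G$ we have $|\Delta_t(\hat\beta_T)|\le\delta A_t$, so (3.1) and (A.3) yield
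$$
\|w_t(\hat\gamma)R_t(\hat\beta_T)D_t\|\lesssim\delta\,(A_t/\kappa_t)^2\,\mathbf 1\{|Y_t-q_t^*|\le\delta A_t\}.
$$
The right side contains no estimator. Given $\mathcal H_t$, its indicator has mean at most $2\delta A_t^2$ by the density bound. Its expectation is therefore at most $2\delta^2\mathbb EK_t^4$. By Markov's inequality, the second average is $O_p(\delta^2)$.

For the first average, Step 1 gives $\|\nabla^jm_t\|\lesssim K_t^{2+j}$. Taylor's theorem on $\mathcal G$ and Assumption 2 then give
$$
\frac1T\sum m_t(\hat\gamma)=\frac1T\sum m_t(\gamma^*)+\Bigl\{\frac1T\sum\nabla m_t(\gamma^*)\Bigr\}(\hat\gamma-\gamma^*)+O_p(\delta^2).
$$
Each entry of $\nabla m_t(\gamma^*)$ is a linear combination of $S_t^*$ and $\psi_t$ with $\mathcal H_t$-measurable coefficients. It is thus a martingale difference by Proposition 3.1. It is also $\lesssim K_t^3$, so its moments of order $4/3$ are bounded. By (F3), the matrix in braces is $O_p(T^{-1/4})$.

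Since $T^{-1/4}\delta+\delta^2=o(T^{-1/2})$, we obtain
$$
\nabla_\theta L_T(\hat\gamma,\theta^*)=\frac1T\sum w_t^*S_t^*D_t+o_p(T^{-1/2}). \tag{A.4}
$$

**Step 3: the loss and its Hessian.** The summands of $L_T$ and $\nabla_\theta^2L_T$ are
$$
\tfrac12w_tS_t^2\qquad\text{and}\qquad w_t\bigl(\nabla e_t\nabla e_t^{\mathsf T}+S_t\nabla^2e_t\bigr).
$$
By Step 1, they are $\lesssim K_t^2$ at $\gamma^*$, and on $\mathcal G$ they change by $\lesssim\delta K_t^3$ when $\gamma^*$ is replaced by $\hat\gamma$. These bounds are uniform over $\theta$ in $\Theta$ and $N_e$, respectively. The averages therefore change by $O_p(\delta)$, and (F1) applied at $\gamma^*$ gives
$$
\sup_{\Theta}|L_T(\hat\gamma,\cdot)-L|\xrightarrow{p}0,\qquad \sup_{N_e}\|\nabla^2_\theta L_T(\hat\gamma,\cdot)-H\|\xrightarrow{p}0, \tag{A.5}
$$
where the continuous functions $L$ and $H$ are the expected summands at $\gamma^*$. Because $S_t(\beta^*,\theta)=S_t^*+e_t(\theta)-e_t^*$ and $\mathbb E_tS_t^*=0$,
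$$
L(\theta)-L(\theta^*)=\tfrac12\mathbb E\bigl[w_t^*\{e_t(\theta)-e_t^*\}^2\bigr],\qquad H(\theta^*)=\Sigma.
$$

**Step 4: conclusion.** As $w_t^*>0$, Assumption 4 shows that $\theta^*$ is the unique minimizer of $L$ and that $\Sigma$ is positive definite. So is $\Omega$, because the event $I_t=0$ alone gives $\mathbb E_t(S_t^*)^2\ge(1-\tau)(q_t^*-e_t^*)^2>0$.

By (A.5), $L(\tilde\theta_T)\le L(\theta^*)+o_p(1)$. Compactness of $\Theta$ then gives $\tilde\theta_T\xrightarrow{p}\theta^*$. With probability tending to one, $\tilde\theta_T$ is interior to $N_e$, and its first-order condition reads
$$
0=\nabla_\theta L_T(\hat\gamma,\theta^*)+\Bigl[\int_0^1\nabla_\theta^2L_T\{\hat\gamma,\theta^*+s(\tilde\theta_T-\theta^*)\}\,ds\Bigr](\tilde\theta_T-\theta^*).
$$
The matrix in brackets converges in probability to $\Sigma$ by (A.5). By (F2), $T^{-1/2}\sum w_t^*S_t^*D_t\xrightarrow{d}\mathcal N(0,\Omega)$. Substituting (A.4) and applying Slutsky's lemma proves (4.2), (i) and (ii). ∎

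### A.3 Proof of Corollary 4.1

The event $\mathcal G\cap\{\|\tilde\theta_T-\theta^*\|\le\delta\}$ has probability tending to one. On it, by Step 1, replacing $(\hat\gamma,\tilde\theta_T)$ with $(\gamma^*,\theta^*)$ changes each summand of $\hat\Sigma_T$ and $\hat\Omega_T$ by $\lesssim\delta K_t^5$. By (A.2),
$$
\frac1T\sum\delta K_t^5\le(\delta\max K_t)\,\frac1T\sum K_t^4=o_p(1).
$$
The ergodic theorem at the true parameters completes the proof. ∎

### A.4 Recursions Started at Time One

A recursion run from initial values is only asymptotically stationary, but the results are unchanged. Keep Assumptions 1 and 2. Suppose that Assumptions 1, 3 and 4 hold for an $\mathcal H_t$-measurable function $\bar e_t$ with $\bar e_t(\theta^*)=e_t^*$. Suppose also that, almost surely, $e_t-\bar e_t$ on $\Theta$ and its first two derivatives on $N_e$ are uniformly $O(\varrho^t)$ for some $\varrho<1$.

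Stationarity was used only for limit theorems at $\gamma^*$. Exchanging $e_t$ for $\bar e_t$ changes the $t$-th summand in each of them by $O(\varrho^tK_t^4)$. These errors are almost surely summable, since $\sum_{t\ge1}\varrho^t\mathbb EK_t^4<\infty$. Theorem 1 and Corollary 4.1 therefore hold with $\Sigma$ and $\Omega$ computed from $\bar e_t$. If $\{K_t^4\}$ is uniformly integrable, the time-averaged population matrices computed from $e_t$ converge to the same limits and may be used instead.

This is the situation for stable versions of (2.2). Let the data be stationary and ergodic, with their past included in $\mathcal H_t$, and let $q_t^*$ and $e_t^*$ be the stationary solutions. Let the two lag polynomials have no zeros in the closed unit disc for $\beta\in N_q$ and $\theta\in\Theta$. Inverting them gives moving averages of $g(X_{t-j})$ and $h(X_{t-j})$. By Cauchy's estimates and compactness, the coefficients and their first two parameter derivatives are uniformly $O(\varrho^j)$.

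One may then take $\bar e_t$ to be the infinite moving average. When the conditional density is bounded, an envelope is
$$
A_t=C\Bigl[1+\sum_{j\ge0}\varrho^j\{|g(X_{t-j})|+|h(X_{t-j})|\}\Bigr].
$$
In these models, the derivative bounds in Assumption 1 thus need no moments beyond those of $g(X_t)$ and $h(X_t)$.
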